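\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Exact Threshold Saturation at Finite Memory for Two-Dimensionally Coupled Turbo-like Codes over the Binary Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatially coupled turbo-like codes are known to approach their potential threshold on the binary erasure channel as the coupling memory tends to infinity. In this paper we show that a fixed, finite memory attains this threshold exactly, once parallel chains are also coupled to each other with memory one. The result holds for the density evolution of parallel concatenated, serially concatenated and symmetric braided ensembles with identical component encoders. More generally, it holds for every three times continuously differentiable scalar admissible system with positive derivatives whose potential, at the threshold, has only zeros of finite order. Under these assumptions the corresponding statement for a single uniformly coupled chain is false. The sufficient memory depends on the system and is not computed.
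\end{abstract}

\section{Introduction}

Spatially coupled low-density parity-check (SC-LDPC) codes \cite{JZ} can be decoded by belief propagation (BP) at noise levels where BP fails for the uncoupled code. On the binary erasure channel (BEC), the BP threshold of regular ensembles tends to the maximum a-posteriori threshold as the coupling memory $m$ grows \cite{KRU11}. This is known as threshold saturation.

Moloudi, Lentmaier and Graell i Amat \cite{MLG15,MLG17} proved saturation to the potential threshold $\eps^*$ for coupled parallel concatenated codes (PCCs), serially concatenated codes (SCCs) and braided convolutional codes (BCCs). Their theorem says that for each erasure probability $\eps<\eps^*$ there is a memory for which decoding succeeds. It rests on the work of Yedla \emph{et al.} \cite{Y12,Y14}, whose sufficient memory is inversely proportional to an energy gap that typically closes at $\eps^*$. Numerical results indicate that the threshold converges exponentially fast in $m$ \cite{KRU11}. The threshold is attained exactly when the positions form a continuum \cite{KRU15}. Multidimensional coupling was introduced in \cite{OKT}, and Kasai \cite{Kasai} recently proved that it saturates from a bounded shortened region. There, too, the memory depends on $\eps$.

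In this paper we exchange the two quantifiers. For these ensembles coupled on a two-dimensional array, and for all scalar systems that are \emph{tame} in the sense of Definition~\ref{def:tame}, one memory works for all $\eps<\eps^*$. The gap to the potential threshold is then zero. The same proof shows that memory one suffices in some finite dimension, and that a chain can approach $\eps^*$ with a fixed number of coupling delays.

A decoding wave on a chain can get stuck between two positions. On an array, we compare the decoder with a straight wave whose slope is the golden ratio, and we prove that this wave does not get stuck. The picture comes from lattice differential equations. There, fronts along the axes are generically pinned \cite{HMP}, a continuous standing front excludes pinning \cite{CB}, and formal asymptotics predict no pinning in irrational directions \cite{DMCK}. Our main estimate is close in spirit to Herman's theorem on invariant curves of $C^3$ twist maps \cite{Herman}. Here the interaction has long range, the potential may have several minima, and these may be degenerate. Allowing degenerate minima is what lets us cover the ensembles of \cite{MLG15} with no further condition on the encoders.

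\section{Compact Graphs Coupled on a Lattice}\label{sec:graph}

In the compact graph of \cite{MLG15}, a variable node stands for a bit sequence and a factor node for a trellis. Place one copy of the graph at each position $t\in\Z^d$ and fix a finite set $\Omega\subset\Z^d$ of delays. A coupled sequence at position $t$ is split at random into $|\Omega|$ equal parts, which enter the trellises at the positions $t+\Omega$. Each trellis multiplexes and reorders the parts that it receives.

For PCCs, the information sequence is spread in this way over the upper trellises and, independently, over the lower ones. For SCCs, the outer codeword is spread over the inner trellises. For BCCs we take the symmetric ensemble described by the scalar recursion of \cite{MLG15}, in which all three sequences are spread over both sets of trellises.

The coupled sequences are set to zero outside a finite set $\Lambda$. For $\Lambda=\{1,\dots,L\}^d$ and fixed $\Omega$, the rate loss is $O(1/L)$. The chain of \cite{MLG15} has $d=1$ and $\Omega=\{0,\dots,m\}$. Our main case is $\Omega=\{0,\dots,m\}\times\{0,1\}$.

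\section{Density Evolution and Scalar Admissible System}

\begin{definition}[\cite{Y12,MLG15}]
A scalar admissible system is a pair of $C^2$ functions $f:[0,1]^2\to[0,1]$ and $g:[0,1]\to[0,1]$, strictly increasing in each argument when all arguments are positive, with $f(0;\eps)=f(x;0)=g(0)=0$.
\end{definition}

The coupled density evolution (DE) recursion is
\begin{equation}\label{eq:DE}
x_t^{(i+1)}=\frac1{|\Omega|}\sum_{k\in\Omega}f\Big(\frac1{|\Omega|}\sum_{j\in\Omega}g\big(x^{(i)}_{t+k-j}\big);\eps\Big)
\end{equation}
for $t\in\Lambda$, with $x_t^{(i)}=0$ for $t\notin\Lambda$. Started from ones on $\Lambda$, it decreases to its largest fixed point. The \emph{coupled BP threshold} $\eps_\Omega$ is the supremum of all $\eps$ such that zero is the only fixed point for every finite $\Lambda$.

Let $f_{\rm s}$ and $f_{\rm p}$ be the transfer functions of the component decoder for systematic and parity bits, and let $f_{\rm ave}$ be the averaged transfer function of the BCC component. For identical component encoders, \cite{MLG15} obtains the admissible systems
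\begin{align*}
\text{PCC:}\quad &f=f_{\rm s}(\eps x,\eps), && g=x,\\
\text{SCC:}\quad &f=\eps f_{\rm s}(\eps x,\eps), && g=\tfrac12\big(f_{\rm s}(x,x)+f_{\rm p}(x,x)\big),\\
\text{BCC:}\quad &f=f_{\rm ave}(\eps x,\eps x,\eps x), && g=x.
\end{align*}
The derivation of the coupled recursion in \cite{MLG15} uses only the fractions of bits exchanged between positions. It therefore gives \eqref{eq:DE} for every $\Omega$.

\begin{lemma}\label{lem:turbo}
For these systems and $0<\eps<1$, the functions $f(\cdot;\eps)$ and $g$ are real analytic on $[0,1]$ and have positive derivatives on $(0,1)$.
\end{lemma}
\begin{IEEEproof}
Transfer functions on the BEC are rational \cite[Lemma~1]{MLG15}. A rational function of $x$ that is bounded on $(0,1)$ has no pole in $[0,1]$.

Apart from $g=x$, each function is a positive combination of probabilities that some trellis bit $i$ is not determined by the other bits. These are erased independently, with probabilities in $(0,1)$ that are constant or proportional to $x$. The parity checks have bounded span, so a codeword that vanishes on a long stretch splits there into two codewords. Hence, almost surely, $i$ is undetermined exactly when some finite minimal codeword support $S\ni i$ has $S\setminus\{i\}$ erased.

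The function is not constant, so one such $S$ contains a bit $j\ne i$ whose erasure probability depends on $x$. With positive probability, $S\setminus\{i,j\}$ is erased and all bits outside $S$ in a long stretch around $S$ are known. On this event, $i$ is undetermined if and only if $j$ is erased. Increasing $x$ raises the erasure probability of $j$ linearly and lowers no other one. Thus the derivative is positive.
\end{IEEEproof}

\section{Single System Potential}

\begin{definition}[\cite{Y12,Y14}]
The potential and the potential threshold are
\begin{align*}
U(x;\eps)&=\int_0^x\big(t-f(g(t);\eps)\big)g'(t)\,dt,\\
\eps^*&=\max\{\eps\in[0,1]: U(x;\eps)\ge0\text{ for all }x\}.
\end{align*}
\end{definition}

Write $h(x)=f(g(x);\eps^*)$, and let $\mathcal Z\ni0$ be the set of zeros of $U(\cdot;\eps^*)$.

\begin{definition}\label{def:tame}
An admissible system is \emph{tame} if the following two conditions hold.
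\begin{itemize}
\item The functions $f(\cdot;\eps^*)$ and $g$ are $C^3$ on $[0,1]$ and have positive derivatives on $(0,1)$.
\item Either $h$ is the identity, or each $z\in\mathcal Z$ has \emph{finite order}: there are $c,\kappa>0$ such that
\begin{equation}\label{eq:order}
h'(x)\le1-c|x-z|^\kappa\quad\text{for $x\in[0,1]$ near $z$}.
\end{equation}
\end{itemize}
\end{definition}

Under the first condition, every $z\in\mathcal Z$ is a fixed point of $h$. For $0<z<1$ this holds because $z$ minimizes $U$. For $z=1$, the inequality $h(1)<1$ would make $U$ negative just below $1$. By \eqref{eq:order} these fixed points are isolated, so $\mathcal Z$ is finite and one pair $c,\kappa$ serves all zeros. For a tame system and $\eps<\eps^*$, we have $U(x;\eps)>0$ for $x>0$ and $f(g(x);\eps)<x$ for small $x>0$. Hence $\eps^*$ agrees with the potential threshold of \cite{MLG15}.

\begin{lemma}\label{lem:analytic}
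If $f(\cdot;\eps^*)$ and $g$ are real analytic on $[0,1]$ with positive derivatives on $(0,1)$, then the system is tame.
\end{lemma}
\begin{IEEEproof}
Suppose that $h$ is not the identity, and let $z\in\mathcal Z$. Then $x-h(x)$ vanishes at $z$ to some finite order $k\ge1$. Near $z$ it has the sign of $x-z$, because $z$ minimizes $U$. So $1-h'(x)\sim c|x-z|^{k-1}$ with $c>0$, which implies \eqref{eq:order}.
\end{IEEEproof}

\begin{example}
The rate-$1/3$ PCC with generator $(1,5/7)$ has BP threshold $0.6428$ and $\eps^*=0.6554$, to four digits \cite{MLG15}. It is tame by Lemmas~\ref{lem:turbo} and~\ref{lem:analytic}. So is every LDPC ensemble with finitely many degrees, all at least two. There $f=\eps\lambda(x)$ and $g=1-\rho(1-x)$.
\end{example}

\section{Standing Fronts at the Potential Threshold}\label{sec:fronts}

In this section the system is tame, $h$ is not the identity, and we omit the argument $\eps^*$ of $f$ and $U$.

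A \emph{kernel} is an even probability measure $w$ on $[-2,2]$. For $x:\R\to[0,1]$ put
\[
u=g(x),\quad y=w*u,\quad v=f(y),\quad T_wx=w*v,
\]
and let $a=f'(y)$ and $b=g'(x)$. The map $T=T_w$ preserves order, and $Tx(s)$ depends only on the values of $x$ on $[s-4,s+4]$. We call $x$ a \emph{solution} if $x=Tx$.

Let $\gamma_\sigma$ be the uniform law on $[-\sigma,\sigma]$. For $\sigma_0>0$, a kernel is \emph{$\sigma_0$-smooth} if it equals $\gamma_\sigma*\nu$ for some $\sigma\ge\sigma_0$ and some even probability measure $\nu$. It is \emph{smooth} if it is $\sigma_0$-smooth for some $\sigma_0$. The $\sigma_0$-smooth kernels form a weakly compact set and satisfy
\begin{equation}\label{eq:smooth}
\|(w*\varphi)'\|_p\le\|\varphi\|_p/\sigma_0,\qquad p=1,\infty.
\end{equation}

By Helly's theorem, nondecreasing functions $x_k:\R\to[0,1]$ converge pointwise to some $x$ along a subsequence. If also $w_k\to w$ weakly and $w$ is smooth, then $T_{w_k}x_k\to T_wx$ pointwise. Indeed, monotone functions have only countably many jumps and $w$ has no atoms. Limits below are taken in this sense, along subsequences when needed.

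\subsection{Potential Balance and Contraction Near a Zero}

The first lemma is a form of the spatial integration identity of \cite{KRU15}; see also \cite[Lemma~3.1]{Kasai}.

\begin{lemma}\label{lem:balance}
Let $x$ be nondecreasing, with limits $x_1$ at $-\infty$ and $x_2$ at $+\infty$. Suppose that on each of the half-lines $s<0$ and $s>0$, either $x$ is constant or $x=Tx$. If $w$ is smooth or $x$ is absolutely continuous, then
\[
U(x_2)-U(x_1)=\int_{x(0-)}^{x(0+)}\big(t-Tx(0)\big)g'(t)\,dt.
\]
The limit along a half-line on which $x=Tx$ is a fixed point of $h$.
\end{lemma}
\begin{IEEEproof}
The function $y$ is absolutely continuous and $dy=w*du$. Since $w$ is even,
\[
\int_{x_1}^{x_2}h(t)g'(t)\,dt=\int f(y)\,dy=\int Tx\,du .
\]
Away from $0$, the function $x$ is continuous and $Tx\,du=x\,du$. This part of the last integral is the integral of $tg'(t)$ over $[x_1,x_2]\setminus[x(0-),x(0+)]$. The jump contributes $Tx(0)\big(u(0+)-u(0-)\big)$. Subtracting from $\int_{x_1}^{x_2}tg'(t)\,dt$ proves the identity. For the last claim, let $|s|\to\infty$ in $x=Tx$.
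\end{IEEEproof}

For the rest of this section, fix consecutive points $x_-<x_+$ of $\mathcal Z$. A \emph{front} is a continuous nondecreasing solution with limits $x_-$ and $x_+$. For a small $\delta>0$, fixed in the next proof, put
\[
I_-=[x_-,x_-+\delta],\qquad I_+=[x_+-\delta,x_+].
\]
By \eqref{eq:order}, $h$ moves each point of $I_\pm\setminus\{x_\pm\}$ strictly towards $x_\pm$.

\begin{lemma}\label{lem:well}
On each of $I_\pm$ there is a $C^1$ function $\Theta$ with $\Theta'>0$ and the following property, for every kernel. Let $x\le\tilde x$ be continuous on $[s-4,s+4]$ with values in $I_\pm\setminus\{x_\pm\}$. If the maximum $D$ of $\Theta(\tilde x)-\Theta(x)$ on this interval is positive, then
\[
\Theta(T\tilde x(s))-\Theta(Tx(s))<D.
\]
\end{lemma}
\begin{IEEEproof}
Let $z=x_\pm$ and $I=I_\pm$. We find a function $\theta>0$ on $I$ such that
\begin{equation}\label{eq:gauge}
w*\big(a\;w*(b\,\theta(x))\big)<\theta(Tx)
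\end{equation}
whenever $x$ takes values in $I\setminus\{z\}$. The lemma then follows with $\Theta'=1/\theta$. To see this, interpolate linearly between $\Theta(x)$ and $\Theta(\tilde x)$. By \eqref{eq:gauge}, the derivative of $\Theta(T\,\cdot\,(s))$ along this path is less than $D$.

If $h'(z)<1$, take $\theta=1$ and $\delta$ so small that
\begin{equation}\label{eq:lambda}
\lambda:=\max_{g(I)}f'\cdot\max_I g'<1.
\end{equation}

If $h'(z)=1$, then $g'(z)>0$. Put $\theta(t)=1-C(t-z)^2$ and define $\tilde\theta$ by $\tilde\theta(g(t))=g'(t)\theta(t)$. Then
\[
g'(z)\,\tilde\theta''(g(z))=-2C+(g''/g')'(z).
\]
For large $C$ and then small $\delta$, both $\theta$ and $\tilde\theta$ are positive and concave. Put $\xi=g^{-1}(y)$. The point $v=h(\xi)$ lies between $z$ and $\xi$, so $\theta(\xi)\le\theta(v)$. Together with Jensen's inequality, this gives
\begin{equation}\label{eq:jensen}
\begin{gathered}
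w*\tilde\theta(u)\le\tilde\theta(y),\qquad w*\theta(v)\le\theta(Tx),\\
a\,\tilde\theta(y)=h'(\xi)\theta(\xi)\le h'(\xi)\theta(v).
\end{gathered}
\end{equation}
Since $b\,\theta(x)=\tilde\theta(u)$ and $h'(\xi)<1$, inequality \eqref{eq:gauge} follows.
\end{IEEEproof}

We normalize fronts by $x(0)=x_-+\delta$, and we use the following observation several times.
\begin{itemize}
\item[($\star$)] Let $x:\R\to[x_-,x_+]$ be a nondecreasing solution with $x(0)=x_-+\delta$. If $w$ is smooth or $x$ is absolutely continuous, then $x$ is a front.
\end{itemize}
Indeed, its left limit is a fixed point in $I_-$, hence equals $x_-$. By Lemma~\ref{lem:balance}, its right limit is a zero of $U$ in $(x_-,x_+]$, hence equals $x_+$.

\subsection{Smooth Kernels}

The existence of fronts for kernels with a density goes back to \cite{KRU15}. We include a short proof. Uniqueness uses the sliding method \cite{BN}.

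\begin{lemma}\label{lem:smoothfront}
A smooth kernel $w$ has a unique normalized front. It satisfies $x_-<x<x_+$ and $x',y'>0$. If smooth kernels converge weakly to a smooth kernel, their fronts converge uniformly. On the $\sigma_0$-smooth kernels, $y'$ depends continuously on $w$ in the uniform norm, and
\[
N(w)=\int_\R (y')^4+\int_{-1}^1(y')^{-6}
\]
is continuous.
\end{lemma}
\begin{IEEEproof}
\emph{Existence.} Fix the values $x_-$ on $s<-R$ and $x_+$ on $s>R$, and iterate $T$ on $[-R,R]$, starting from $x_+$. The iterates decrease to a nondecreasing function $x_R$ with $x_R=Tx_R$ on $[-R,R]$.

As $R\to\infty$, a limit $x$ of $x_R(\cdot-R)$ equals $x_-$ for $s<0$ and $Tx$ for $s\ge0$. If $x(0)>x_-$, then Lemma~\ref{lem:balance} gives $U(x(+\infty))<0$, which is impossible. So $x_R(-R)\to x_-$. In the same way $x_R(R)\to x_+$. By monotonicity, $\|x_R-Tx_R\|_\infty\to0$, and for large $R$ the function $x_R$ takes the value $x_-+\delta$. Move that point to $0$, pass to the limit and apply ($\star$).

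\emph{Positivity.} By \eqref{eq:smooth}, $x$ and $y$ are $C^2$. Their first two derivatives are bounded in $L^1$ and in $L^\infty$ in terms of $\sigma_0$ and the system.

Suppose that two ordered solutions agree at a point $s$. Since $f$ and $g$ are strictly increasing, they agree on $s+\operatorname{supp}(w*w)$, which contains a neighborhood of $s$. Hence they agree everywhere. Comparison with the constants $x_\pm$ gives $x_-<x<x_+$, so $a,b>0$. The same argument, applied to the zeros of $x'=w*(a\;w*(bx'))$, gives $x'>0$. Then also $y'>0$.

\emph{Uniqueness.} Let $\tilde x$ be a front. Choose $R$ such that $\tilde x$ takes values in $I_-$ on $(-\infty,-R+4]$ and in $I_+$ on $[R-4,\infty)$. We claim that a front $x$ with $x\ge\tilde x$ on $[-R,R]$ satisfies $x\ge\tilde x$ everywhere. Put $\underline x=\min(x,\tilde x)$. On each of the two half-lines, $\Theta(\tilde x)-\Theta(\underline x)$ is defined, is continuous and tends to zero at infinity. Suppose that it has a positive maximum at $s$. Then $|s|>R$ and $\underline x(s)=Tx(s)\ge T\underline x(s)$, which contradicts Lemma~\ref{lem:well}. This proves the claim.

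Thus, for any front $x$, we have $x(\cdot+c)\ge\tilde x$ for large $c$. At the least such $c$ the two fronts touch in $[-R,R]$, since otherwise the claim would allow a smaller $c$. So they coincide.

\emph{Continuity.} By ($\star$) and uniqueness, the fronts converge pointwise. The convergence is uniform, since they are monotone, have the same limits at infinity, and the limit is continuous. For $\sigma_0$-smooth kernels, the bound on $y''$ gives uniform convergence of $y'$. Together with $\int y'\le1$ and $y'>0$, this gives the continuity of $N$.
\end{IEEEproof}

The next lemma bounds the tails of a front by its central part. Put $r=4+6\kappa$.

\begin{lemma}\label{lem:tail}
Let $R>6$, and let $x$ be the normalized front of a smooth kernel, with $x(R-6)\in I_+$. Then
\[
\int_\R(y')^4\le C_R\Big(1+\int_{-R}^R(y')^r\Big),
\]
where $C_R$ does not depend on the kernel.
\end{lemma}
\begin{IEEEproof}
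On $[-R,R]$ use $(y')^4\le1+(y')^r$. The two tails are treated alike, so consider $s>R$. If $h'(x_+)<1$, then $y'=w*(b\;w*(ay'))$ and \eqref{eq:lambda} give
\[
\|y'\|_{L^4(R,\infty)}\le\lambda\|y'\|_{L^4(R-4,\infty)},
\]
which suffices.

Now let $h'(x_+)=1$. Put $\hat x=x'/\theta(x)$ and $\hat y=y'/\tilde\theta(y)$. Then $y'=w*(\tilde\theta(u)\hat x)$ and $x'=w*(a\tilde\theta(y)\hat y)$. By H\"older's inequality and \eqref{eq:jensen}, for $s\ge R-2$,
\[
\tilde\theta(y)\hat y^r\le w*\big(\tilde\theta(u)\hat x^r\big),\quad
\theta(x)\hat x^r\le w*\big(h'(\xi)\theta(v)\hat y^r\big).
\]
Multiply these by $\theta(v)$ and $\tilde\theta(u)$, respectively. Integrate, move $w$ to the other factor, and use \eqref{eq:jensen} again. With $\Phi=\theta(v)\tilde\theta(y)\hat y^r$, this gives
\[
\int_R^\infty\Phi\le\int_{R-2}^\infty\theta(x)\tilde\theta(u)\hat x^r\le\int_{R-4}^\infty h'(\xi)\Phi .
\]
The function $\Phi$ is comparable to $(y')^r$ and is integrable. Hence $\int_R^\infty(1-h'(\xi))\Phi\le\int_{R-4}^R\Phi$. With $\zeta=g(x_+)-y$, inequality \eqref{eq:order} now yields
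\[
\int_R^\infty\zeta^\kappa(y')^r\le C\int_{R-4}^R(y')^r .
\]
Distinguishing the cases $\zeta\,(y')^6\le1$ and $\zeta\,(y')^6>1$ shows that
\[
(y')^4\le\zeta^{-1/2}y'+\zeta^\kappa(y')^r.
\]
The first term has integral at most $2$, because $\zeta'=-y'$.
\end{IEEEproof}

\subsection{The Golden-Ratio Kernel}

Let $n=m+1$, $1\le m'\le m$ and $\beta\in[0,1]$. Let $w^\beta_{m,m'}$ be the law of
\[
\big((j-m/2)+\beta(i-m'/2)\big)/n,
\]
where $(j,i)$ is uniform on $\{0,\dots,m\}\times\{0,\dots,m'\}$. This kernel consists of finitely many atoms in $[-1,1]$, so it has no smoothing effect. We show that it nevertheless has a front when $m$ is large and $\beta$ equals
\[
\alpha=(\sqrt5-1)/2 .
\]

Write $D_\tau\varphi=\varphi(\cdot+\tau)-\varphi$, and let $\langle t\rangle$ be the distance from $t$ to $\Z$. We use two classical facts. The first is that $\langle l\alpha\rangle\ge1/(3l)$ for integers $l\ge1$. The second is the inequality for lacunary series \cite[Ch.~V, \S8]{Zyg}: if the frequencies $l_1<l_2<\cdots$ of $\varphi\in L^2(\R/\Z)$ are positive and satisfy $l_{i+1}\ge2l_i$, then $\|\varphi\|_p\le C\sqrt p\,\|\varphi\|_2$ for $2\le p<\infty$, with an absolute constant $C$. Estimates like the next one are due to Y.~Meyer and are used in \cite{Herman}.

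\begin{lemma}\label{lem:meyer}
Let $E\in C^1(\R/\Z)$ be real with mean zero. For $2\le p<\infty$,
\[
\|E\|_p\le C\sqrt p\,\|D_\alpha E'\|_{3/2}.
\]
\end{lemma}
\begin{IEEEproof}
Partition the positive integers into the sets
\[
S_j=\{l:2^j\le3l\langle l\alpha\rangle<2^{j+1}\},\qquad j\ge0.
\]
The points $l\alpha$ with $K\le l<2K$ are $1/(3K)$-separated modulo one. So $S_j$ has at most $2^{j+2}+1$ elements in each dyadic block. Treating even and odd blocks separately, we can split $S_j$ into at most $10\cdot2^j$ lacunary sequences. By the triangle and Cauchy--Schwarz inequalities, a function $\varphi$ with frequencies in $S_j$ satisfies
\begin{gather*}
\|\varphi\|_p\le C\sqrt p\,2^{j/2}\|\varphi\|_2,\\
\|\varphi\|_3\le\|\varphi\|_2^{1/3}\|\varphi\|_4^{2/3}\le C2^{j/3}\|\varphi\|_2 .
\end{gather*}
Put $H=D_\alpha E'$, and let $H_j$ and $E_j$ be the parts of $H$ and $E$ with frequencies in $S_j$. From $\|H_j\|_2^2\le\|H\|_{3/2}\|H_j\|_3$ we get $\|H_j\|_2\le C2^{j/3}\|H\|_{3/2}$. For $l\in S_j$ we have $2\pi l\,|e^{2\pi il\alpha}-1|\ge2^j$, so $\|E_j\|_2\le2^{-j}\|H_j\|_2$. Therefore
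\[
\|E_j\|_p\le C\sqrt p\,2^{-j/6}\|H\|_{3/2}.
\]
Sum over $j$. The negative frequencies follow by conjugation.
\end{IEEEproof}

The next lemma is the main estimate. It shows that any bound on $N$ improves to a fixed bound when the memory is large.

\begin{lemma}\label{lem:main}
There is a constant $M$ such that $N\le M$ on the $\frac12$-smooth kernels and the following holds. Let $w_k=w^\alpha_{m_k,m_k'}*\gamma_{\sigma_k}$, with $m_k\to\infty$ and $0<\sigma_k\le1$. If $N(w_k)$ is bounded, then $\limsup N(w_k)\le M$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:smoothfront} and compactness, there is $R>6$ such that $x(R-6)>x_+-\delta$ for all $\frac12$-smooth kernels. Let $M$ be the maximum, over these kernels, of
\begin{equation}\label{eq:M}
C_R\Big(1+\int_{-R}^R(y')^r\Big)+\int_{-1}^1(y')^{-6}.
\end{equation}
Lemma~\ref{lem:tail} gives the first claim.

For the second claim we may pass to a subsequence along which $w_k\to w_\infty$. The limit is the convolution of $\gamma_{1/2}$ with two centered uniform laws, possibly degenerate. It is therefore $\frac12$-smooth. The fronts converge uniformly to its front $x_\infty$, so Lemma~\ref{lem:tail} applies to them for large $k$. By \eqref{eq:M}, it suffices to prove that
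\begin{equation}\label{eq:goal}
(y_k')^{\pm1}\to(y_\infty')^{\pm1}\quad\text{in $L^p_{\rm loc}$ for all $p<\infty$}.
\end{equation}
We drop the index $k$. ``Bounded'' means bounded uniformly for large $k$.

\emph{Step 1: negative moments.} On each compact set, $a$ and $b$ are bounded away from zero. So is the mass that $w$ gives to $(\frac14,\frac12)$. Let $J=[-\rho,\rho]$ with $\rho\ge1$. For $|s|\le\rho+\frac14$, the identity $x'=w*(ay')$ and Jensen's inequality give
\[
x'(s)^{-6}\le C\;w*\big(\mathbf 1_J\,(y')^{-6}\big)(s).
\]
The same holds with $x$ and $y$ exchanged. Starting from $J=[-1,1]$ and repeating, we find that $(x')^{-6}$ and $(y')^{-6}$ are bounded in $L^1_{\rm loc}$. So are $(u')^{-6}$ and $(v')^{-6}$. Put $X=\log x'$ and $Y=\log y'$. The bounds on $y'$ and $1/y'$ show that $Y$ is bounded in $L^{3/2}_{\rm loc}$.

\emph{Step 2: an energy bound.} As in \cite{LM}, we divide by the derivative of the solution. Put $\Delta(s,t)=Y'(s+t)-X'(s)$ and
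\[
Q=\iint v'(s+t)\,u'(s)\,\Delta(s,t)^2\,w(dt)\,ds .
\]
Expanding the square and using $y'=w*u'$ and $x'=w*v'$, we get
\[
Q=\int bx''\big(x''-w*(ay'')\big)+\int ay''\big(y''-w*(bx'')\big).
\]
Let $\varrho_f=f''(y)(y')^2$ and $\varrho_g=g''(x)(x')^2$. Then $x''=w*(ay''+\varrho_f)$ and $y''=w*(bx''+\varrho_g)$. Hence
\begin{align*}
Q&=\int\varrho_f\;w*(bx'')+\int\varrho_g\;w*(ay'')\\
&=\int\varrho_fy''+\int\varrho_gx''-2\int\varrho_f\;w*\varrho_g .
\end{align*}
Integration by parts turns the first two terms into $-\frac13\int f'''(y)(y')^4$ and $-\frac13\int g'''(x)(x')^4$. Since $\|x'\|_4\le C\|y'\|_4$, it follows that $Q\le C\,N(w)$.

For compact $J$, H\"older's inequality gives
\[
\int_J\!\int|\Delta|^{3/2}\le Q^{3/4}\Big(\int_J\!\int\big(v'(s+t)u'(s)\big)^{-3}\Big)^{1/4},
\]
where both double integrals are taken against $w(dt)\,ds$. The right side is bounded, by Step~1 and the Cauchy--Schwarz inequality.

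\emph{Step 3: lattice differences.} Let $\tau=\alpha/n$, or let $\tau=j/n$ with $0\le j\le\lceil n/2\rceil$. There is a measure $\nu$ of mass at least $1/3$ such that both $\nu$ and its translate by $\tau$ are dominated by $w$. For $\tau=\alpha/n$ this uses $m'\ge1$. We have
\[
D_\tau Y'(s+t)=\Delta(s,t+\tau)-\Delta(s,t).
\]
Take absolute values to the power $3/2$ and integrate against $\nu(dt)\,ds$. By Step~2, $D_\tau Y'$ is bounded in $L^{3/2}_{\rm loc}$, uniformly in $\tau$. Adding two shifts extends this to all $\tau=j/n$ with $0\le j\le n$.

\emph{Step 4: the resonant part.} Choose $\chi\in C_c^\infty(\R)$ with $\sum_{l\in\Z}\chi(s+l)=1$, and define
\[
P(s)=\sum_{l\in\Z}\chi(s+l)Y(s+l),\quad
\bar P(s)=\frac1n\sum_{j=0}^{n-1}P\Big(s+\frac jn\Big).
\]
By Step~1 and by Step~3 with $\tau=1$, the difference $P-Y=\sum_l\chi(\cdot+l)D_lY$ is bounded in the Sobolev space $W^{1,3/2}_{\rm loc}$. So the bounds of Step~3 also hold for $D_\tau P'$. In particular, $\bar P-P=\frac1n\sum_jD_{j/n}P$ is bounded in $W^{1,3/2}_{\rm loc}$.

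The function $\bar P$ has period $1/n$ and bounded mean. Write $\bar P(s)$ as this mean plus $E(ns)$, where $E$ has period one and mean zero. Then
\[
Y(s)=B(s)+E(ns),
\]
with $B$ bounded in $W^{1,3/2}_{\rm loc}$. Along a subsequence, $B$ converges locally uniformly. Moreover, with norms taken on $[0,1]$,
\[
\|D_\alpha E'\|_{3/2}=\frac1n\|D_{\alpha/n}\bar P'\|_{3/2}\le\frac Cn .
\]
Lemma~\ref{lem:meyer} gives $\|E\|_p\le C\sqrt p/n$ for $p\ge2$. Hence
\[
\|e^{\pm E}-1\|_p\le\sum_{j\ge1}\frac{(C\sqrt{jp}/n)^j}{j!}\longrightarrow0 .
\]
Thus $y'=e^Be^{E(n\,\cdot)}$ and its reciprocal converge in every $L^p_{\rm loc}$. The limit of $y'$ is $y_\infty'$, because $y\to y_\infty$. This proves \eqref{eq:goal}.
\end{IEEEproof}

\begin{proposition}\label{prop:front}
For all sufficiently large $m$ and all $1\le m'\le m$, the kernel $w^\alpha_{m,m'}$ has a front $\phi$, and $\phi>x_-$ everywhere.
\end{proposition}
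\begin{IEEEproof}
The function $\sigma\mapsto N(w^\alpha_{m,m'}*\gamma_\sigma)$ is continuous on $(0,1]$, and it is at most $M$ at $\sigma=1$. By Lemma~\ref{lem:main}, for large $m$ it never takes the value $M+1$. So it stays below $M+1$.

Fix such an $m$ and let $\sigma\to0$. The derivatives $x'$ are bounded in $L^4$. A subsequence of the fronts therefore converges locally uniformly to an absolutely continuous solution $\phi$ for $w^\alpha_{m,m'}$. By ($\star$), $\phi$ is a front.

Let $t>0$ be an atom of the kernel. If $\phi(s)=x_-$, then $\phi=T\phi$ forces $\phi(s+2t)=x_-$. Repeating this would give $\phi\equiv x_-$.
\end{IEEEproof}

\section{Coupled System and Threshold Saturation}

\begin{theorem}\label{thm:main}
For every tame system there is an integer $m_0\ge1$ with the following properties.
\begin{itemize}
\item[(a)] Let $m\ge m_0$, $1\le m'\le m$ and $\Omega=\{0,\dots,m\}\times\{0,\dots,m'\}$. For every $\eps<\eps^*$ and every finite $\Lambda\subset\Z^2$, zero is the only fixed point of \eqref{eq:DE}. Moreover, $\eps_\Omega=\eps^*$.
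\item[(b)] The same holds on $\Z^d$ for $\Omega=\{0,1\}^d$, if $2^{d-1}>m_0$.
\item[(c)] Fix $m\ge m_0$. For integers $0<q_2<q_1$, consider the chain with the $2(m+1)$ delays
\[
\Omega=\{q_1j+q_2i:\ 0\le j\le m,\ i\in\{0,1\}\}.
\]
Then $\eps_\Omega\to\eps^*$ as $q_2/q_1\to\alpha$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Let $T_{w,\eps}$ be the map $T_w$ with $f(\cdot;\eps)$ in place of $f(\cdot;\eps^*)$. We first prove the following claim for a suitable $m_0$.

\emph{Claim.} Let $m\ge m_0$, $1\le m'\le m$ and $\eps<\eps^*$. Let $w=w^\beta_{m,m'}$, with $\beta$ close enough to $\alpha$ in terms of $m$, $m'$ and $\eps$. Then every finitely supported $x:\R\to[0,1]$ with $x\le T_{w,\eps}x$ is zero.

Suppose that $\mu=\max x>0$. Then
\begin{equation}\label{eq:mu}
\mu\le f(g(\mu);\eps)<h(\mu).
\end{equation}
This is impossible if $h$ is the identity, so we may use Section~\ref{sec:fronts}. It also shows that $\mu\notin\mathcal Z$. Let $\bar z=\max\mathcal Z$.

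\emph{Case 1: $\mu>\bar z$.} Choose $\delta'>0$ such that $h(t)<t$ on $(\bar z,\bar z+\delta']$. By \eqref{eq:mu}, $\mu>\bar z+\delta'$. Translate the support of $x$ into $(0,\infty)$. Fix the value $\bar z$ on $s<0$, and iterate $T_w$ on $s\ge0$, starting from $1$. The limit $\psi$ is nondecreasing, dominates $x$, and satisfies $\psi=T_w\psi$ on $s\ge0$. Put $s_0=\inf\{s:\psi(s)>\bar z+\delta'\}$.

Suppose that this case occurs for arbitrarily large $m$, with any choices of $m'$, $\beta$ and $\eps$. Along a subsequence, the kernels converge to a smooth kernel, $s_0$ converges in $[0,\infty]$, and $\psi(\cdot+s_0)$ converges pointwise. The limit function tends to some $x_2>\bar z$ at $+\infty$.

If $s_0\to\infty$, the limit is a solution on $\R$. Its left limit is a fixed point in $[\bar z,\bar z+\delta']$, hence equals $\bar z$. Otherwise, the limit equals $\bar z$ to the left of some point and solves the equation to the right of it. In both situations Lemma~\ref{lem:balance} gives $U(x_2;\eps^*)\le0$, which contradicts the definition of $\bar z$. So Case~1 is excluded beyond a memory that depends only on the system.

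\emph{Case 2: $x_-<\mu<x_+$ for consecutive zeros $x_\pm$.} By \eqref{eq:mu}, $\mu>x_-+\delta$. Choose $m_0$ so large that Case~1 is excluded and Proposition~\ref{prop:front} applies to each of the finitely many pairs of consecutive zeros. This choice does not depend on $\eps$.

Let $\phi$ be a front for $w_0=w^\alpha_{m,m'}$, as in Proposition~\ref{prop:front}. Extend $\Theta$ from $I_-$ to an increasing $C^1$ diffeomorphism of $\R$. For small $\vartheta>0$ put
\[
\psi=\min\big\{x_+,\ \Theta^{-1}(\Theta(\phi)+\vartheta)\big\}.
\]
For $t>0$, the quantity
\[
\Gamma(t)=\min_{g(t)\le y\le1}\big(f(y;\eps^*)-f(y;\eps)\big)
\]
is positive and nondecreasing in $t$. Fix $R$ with $\phi(-R+4)\le x_-+\delta/2$. For $s\le-R$ and small $\vartheta$, Lemma~\ref{lem:well} gives $T_{w_0}\psi(s)\le\psi(s)$. Therefore
\[
T_{w_0,\eps}\psi(s)\le\psi(s)-\Gamma(\psi(-\infty)),
\]
where $\psi(-\infty)>0$. For $s>-R$, Lipschitz continuity gives
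\[
T_{w_0,\eps}\psi(s)\le\phi(s)+C\vartheta-\Gamma(\phi(-R-4)).
\]
Thus $\sup(T_{w_0,\eps}\psi-\psi)<0$ for small $\vartheta$. Since $\psi$ is uniformly continuous, $T_{w,\eps}\psi<\psi$ for all $\beta$ close to $\alpha$.

Now $\psi(-\infty)<\mu<\psi(+\infty)$, the function $\psi$ is continuous, and $x$ has finite support. After a translation of $x$, we therefore have $x\le\psi$ with equality at some point $s$. Then
\[
\psi(s)=x(s)\le T_{w,\eps}x(s)\le T_{w,\eps}\psi(s)<\psi(s).
\]
This contradiction proves the claim.

\emph{From the line to the lattice.} Let $\pi:\Z^d\to\R$ be additive and map the uniform law on $\Omega$ to a translate of $w$. Given a fixed point $(x_t)$ of \eqref{eq:DE}, put $x(s)=\max\{x_t:\pi(t)=s\}$, with $\max\emptyset=0$. This function has finite support and satisfies $x\le T_{w,\eps}x$, so the claim applies. We use
\begin{align*}
\text{(a)}\quad&\pi(t)=(t_1+\alpha t_2)/n,\\
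\text{(b)}\quad&\pi(t)=(t_1+2t_2+\dots+2^{d-2}t_{d-1}+\alpha t_d)/2^{d-1},\\
\text{(c)}\quad&\pi(t)=t/(q_1n).
\end{align*}
The kernels are $w^\alpha_{m,m'}$, $w^\alpha_{2^{d-1}-1,1}$ and $w^{q_2/q_1}_{m,1}$, respectively. This proves the statements on fixed points, and $\liminf\eps_\Omega\ge\eps^*$ in (c).

\emph{Converse.} It remains to show that $\eps_\Omega\le\eps^*$ for every $\Omega$. We follow the argument of \cite{Y14}. Let $\eps>\eps^*$ and choose $\bar x$ with $U(\bar x;\eps)<0$. For vectors supported on $\Lambda=\{1,\dots,L\}^d$, put $y_t=|\Omega|^{-1}\sum_{j\in\Omega}g(x_{t-j})$ and
\[
U_\Lambda=\sum_{t\in\Z^d}\Big(\int_0^{x_t}zg'(z)\,dz-\int_0^{y_t}f(z;\eps)\,dz\Big).
\]
For the vector equal to $\bar x$ on $\Lambda$, this is $L^dU(\bar x;\eps)+O(L^{d-1})$. So for large $L$ a minimizer is nonzero. The derivative of $U_\Lambda$ with respect to $g(x_t)$ is $x_t$ minus the right side of \eqref{eq:DE}. At a minimizer it is nonpositive wherever $x_t>0$. The recursion started there is thus nondecreasing, and it converges to a nonzero fixed point.
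\end{IEEEproof}

\subsection{Spatially Coupled Turbo-like Codes}

\begin{corollary}
Consider a PCC, SCC or symmetric BCC ensemble of \cite{MLG15} with identical component encoders, coupled as in Section~\ref{sec:graph} with $\Omega=\{0,\dots,m\}\times\{0,1\}$. For all $m$ beyond a finite value that depends only on the ensemble, its coupled BP threshold on the BEC equals $\eps^*$. Parts (b) and (c) of Theorem~\ref{thm:main} apply as well.
\end{corollary}
\begin{IEEEproof}
Admissibility gives $f(g(x);\eps)\le C\eps x$, so $\eps^*>0$. The coupled chains of \cite{MLG15} have rates bounded away from zero and decode at every $\eps<\eps^*$, so the capacity bound gives $\eps^*<1$. By Lemmas~\ref{lem:turbo} and~\ref{lem:analytic}, the system is tame.
\end{IEEEproof}

\subsection{A Single Uniformly Coupled Chain}

The condition $m'\ge1$ cannot be dropped from Theorem~\ref{thm:main}(a). Let $\eps_m$ be the coupled BP threshold for $\Omega=\{0,\dots,m\}\subset\Z$.

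\begin{proposition}
There are tame systems with $\eps_m<\eps^*$ for every $m\ge1$.
\end{proposition}
\begin{IEEEproof}
Let $J=[0.01,0.02]$. Let $\mathcal B$ be the open ball of radius $10^{-4}$ in the Banach space of $C^3$ functions supported in $J$. For $\eta\in\mathcal B$, perturb the $(3,6)$ LDPC recursion to
\[
f(y;\eps)=\eps\big(y^2+\eta(y)\big),\qquad g(x)=1-(1-x)^5 .
\]
Then $U(1;1)=-\frac16-\int\eta<0$, so $\eps^*<1$. Also,
\begin{equation}\label{eq:half}
g(f(y;\eps))\le y/2\quad\text{for }y\le0.02 .
\end{equation}
Hence every positive fixed point of $h$ has $g(x)>0.02$. So $h$ is a polynomial near each point of $\mathcal Z$, and the system is tame by the proof of Lemma~\ref{lem:analytic}.

A small change of $\eta$ changes $f$ by a factor uniformly close to one. Both $\eps_m$ and $\eps^*$ are therefore continuous in $\eta$, and the set $O_m=\{\eta:\eps_m<\eps^*\}$ is open. By Baire's theorem, it suffices to show that each $O_m$ is dense.

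Suppose that $\eps_m(\eta)=\eps^*(\eta)$. Take $m+1$ disjoint open subintervals of $J$. In the $i$th one, choose an arbitrarily small, smooth, nonzero bump $\eta_i\ge0$. Subtracting $\eta_i$ raises $U$ by a positive constant where $g(x)\ge0.02$. For smaller $x$, inequality \eqref{eq:half} gives $U\ge0$ for every $\eps$. So we can pick $\eps$ with
\[
\eps^*(\eta)<\eps<\min_i\eps^*(\eta-\eta_i).
\]

At this $\eps$, the largest fixed point for $\eta$ on some interval $\Lambda$ is nonzero. Uniform averaging, monotone maps and symmetric truncation all preserve symmetric unimodal sequences. Hence the arguments $y_t$ of $f$ at this fixed point form such a sequence. They satisfy
\[
y_t\le g\Big(f\big(\max_{|t'-t|\le m}y_{t'};\eps\big)\Big).
\]
By \eqref{eq:half}, once $y_t$ first exceeds $0.01$, the sequence exceeds $0.02$ within $m$ further steps. It thus takes at most $m$ distinct values in the interior of $J$, and one of the $m+1$ subintervals contains none of them. Subtracting the corresponding $\eta_i$ leaves the fixed point unchanged. Hence $\eps_m(\eta-\eta_i)\le\eps<\eps^*(\eta-\eta_i)$, that is, $\eta-\eta_i\in O_m$.
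\end{IEEEproof}

\section{Conclusions}

For tame scalar systems, including the three turbo-like families of \cite{MLG15} on the BEC, a lateral coupling of memory one makes threshold saturation exact at a finite memory. A single uniformly coupled chain does not have this property in general. The result concerns DE and the potential threshold. The memory $m_0$ comes from a compactness argument, and we have no numerical bound on it. An array also needs more blocks than a chain to reach a given rate loss, so we claim no gain at finite length. Explicit values of $m_0$ and vector recursions are not treated here.

\end{document}
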